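# Directional Derivatives of Arbitrary Order of Matrix- and Operator-valued Functions in Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R\to\mathbb R$ be continuous and let $X$ be a bounded self-adjoint operator on a separable Hilbert space. For every order $k\ge1$ and every $1<p<\infty$, we determine exactly when $F(Y)=f(Y)$ is $k$-th order directionally differentiable at $X$, along polynomial arcs in the Schatten class $\mathcal S_p$. Three conditions are together necessary and sufficient. The function $f$ must have one-sided expansions of order $k$ at the eigenvalues. Its one-sided Taylor remainders of order $k$ must obey a uniform bound on the spectrum. The eigenvalues at which a Taylor coefficient of order less than $k/2$ jumps must have finite total multiplicity. We also give formulas for the derivatives. For matrices, continuity is not needed and only the first condition remains; the case $k=2$ is then the characterization of Zhang, Zhang and Xiao. As an application, in infinite dimension the projection onto the cone of positive Hilbert–Schmidt operators is directionally differentiable everywhere, of second order exactly at the operators of finite rank, and of third order nowhere.

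**Key words.** Löwner operator; higher-order directional derivative; Schatten class; multiple operator integral; positive semidefinite cone.

## 1 Introduction

A real function $f$ acts on symmetric matrices through their eigenvalues, and the resulting map $F(X)=f(X)$ has been studied since Löwner [10]. The functions that arise in semidefinite optimization are often nonsmooth. The basic example is $f(x)=x_+=\max\{x,0\}$, for which $F$ is the projection onto the positive semidefinite cone. Sun and Sun [15] computed its directional derivative. Ding, Sun, Sun and Toh [5] extended the first-order theory to general spectral operators of matrices.

At second order, Torki [16] treated the individual eigenvalues. Zhang, Zhang and Xiao [17, Theorem 3.1] proved that $F$ has parabolic second-order directional derivatives at a matrix $X$ if and only if $f$ has them at each eigenvalue of $X$. Liu and Pan [9] applied this result to programs with semidefinite complementarity constraints.

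A separate line of work concerns operators on Hilbert space and the Schatten norms with $1<p<\infty$. Kissin, Potapov, Shulman and Sukochev [7] obtained Gâteaux differentiability when $f$ is differentiable with bounded derivative. Le Merdy and Skripka [8] obtained derivatives of order $k$ for $f\in C^k$. Coine [2] obtained them when $f$ is $k$ times differentiable with bounded $f^{(k)}$; see [1] for noncommutative $L_p$-spaces. These theorems give two-sided iterated derivatives and have versions for unbounded operators. They require $f$ to be differentiable everywhere, so they exclude the projection.

This paper gives an exact criterion at a given bounded operator, for nonsmooth $f$, in every order and every dimension (Theorem 3.1). For matrices, the characterization in [17] holds in all orders. In infinite dimension, for continuous $f$ and $1<p<\infty$, there are exactly two further obstructions. One is a lack of uniformity over the spectrum. The other first appears at order three: a jump of the $j$-th derivative of $f$ at an isolated eigenvalue of infinite multiplicity is compatible with expansions up to order $2j$, and no further. The spectrum is arbitrary, and $f$ may have infinitely many kinks on it.

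The proof uses the Schatten estimates of Potapov and Sukochev [12] and of Potapov, Skripka and Sukochev [11]. It also uses two classical ideas, spectral concentration [6, Chapter VIII] and the Riccati equation for invariant subspaces [14, 16]. The main work is to expand the contributions of all the kinks at once, although their spectral gaps may tend to zero.

Section 2 treats functions without kinks of order below $k$, and then reduces the perturbed operator near all isolated eigenvalues simultaneously. Section 3 proves the main theorem. Section 4 applies it, in particular to the projection.

We close with notation. Throughout, $1<p<\infty$ and $\mathcal H$ is a separable Hilbert space. Real spaces are allowed; we complexify them when proving that an expansion exists. We write $\|\cdot\|$ for the operator norm, $\mathcal C_p$ for the Schatten class with norm $\|\cdot\|_p$, and $\mathcal S_p$ for its self-adjoint part. The spectral measure of a self-adjoint operator $Y$ is $E_Y$. The operator $X$ is bounded and self-adjoint, with spectrum $\sigma$. For $y\in\sigma$, let $P_y=E_X(\{y\})$ and
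$$d_y=\min\{1,\operatorname{dist}(y,\sigma\setminus\{y\})\}.$$
For an isolated point $\mu$ of $\sigma$, put $I_\mu=(\mu-d_\mu/4,\mu+d_\mu/4)$, and let $S_\mu=(\mu-X)^\dagger$ be the Moore–Penrose inverse. The intervals $I_\mu$ are pairwise disjoint. The letter $M$ denotes constants that may depend on the fixed data, including the directions, but not on the variables $s,t,x,y,\mu$.

Three standard facts will be used.

**(P)** If $(Q_i)$ and $(Q_i')$ are sequences of mutually orthogonal projections and $1\le q<\infty$, then $\|\sum Q_iKQ_i'\|_q^q=\sum\|Q_iKQ_i'\|_q^q\le\|K\|_q^q$.

**(I)** Let the multilinear maps $T_t$ be uniformly bounded on $\mathcal C_q$ for each $q\in(1,\infty)$. If they converge in $\mathcal C_2$ on a set of trace class tuples, they converge in $\mathcal C_p$ on the $\mathcal C_p$-closure of that set. This follows from the interpolation inequality for Schatten norms and approximation.

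**(E)** If a polynomial of degree less than $k$ is bounded by $b$ on an interval of length $\rho$, its $j$-th derivative is bounded there by $c_kb\rho^{-j}$.

## 2 Expansions of regular functions and of spectral subspaces

For $H_1,\dots,H_k\in\mathcal S_p$, put
$$Y(t)=X+V(t),\qquad V(t)=tH_1+\dots+t^kH_k. \tag{2.1}$$
We call $F$ *$k$-th order directionally differentiable at $X$ in $\mathcal S_p$* if, for every arc (2.1), there are $F_1,\dots,F_k\in\mathcal S_p$ with
$$\Big\|F(Y(t))-F(X)-\sum_{n=1}^kt^nF_n\Big\|_p=o(t^k)\qquad(t\downarrow0). \tag{2.2}$$
We add *in the Hadamard sense* if (2.2) persists, with the same $F_n$, when any term that is $o(t^k)$ in $\mathcal S_p$ is added to $Y(t)$. For $k=2$, the derivatives of [17] are $F'(X;H_1)=F_1$ and $F''(X;H_1,2H_2)=2F_2$.

We first recall multiple operator integrals. Realize $X$ as multiplication by a function $\xi:\Omega\to\sigma$ on $L^2(\Omega)$, and identify Hilbert–Schmidt operators with their kernels. Let $Y$ be self-adjoint with $\|Y-X\|\le1$, and let $\omega$ be a bounded Borel function on $\mathbb R\times\sigma^m$. For $K_1,\dots,K_m\in\mathcal C_2$, let $T^Y_\omega(K_1,\dots,K_m)$ be the operator whose column at $w_m\in\Omega$ is
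$$\int\big[\omega(Y,\xi(w_1),\dots,\xi(w_m))K_1(\cdot,w_1)\big]K_2(w_1,w_2)\cdots K_m(w_{m-1},w_m)\,dw_1\cdots dw_{m-1}. \tag{2.3}$$
For a product symbol this gives $\omega_0(Y)K_1\omega_1(X)\cdots K_m\omega_m(X)$, and it is the usual integral for the tuple $(Y,X,\dots,X)$; see [3]. The norm of the integrand is at most $\sup|\omega|\,\|K_1(\cdot,w_1)\|\,|K_2|\cdots|K_m|$. The integral of this bound is square integrable in $w_m$. Dominated convergence therefore gives the following.

**(D)** Let $\omega$ and $Y$ depend on a parameter, with $\omega$ uniformly bounded. If the bracketed vector in (2.3) converges for almost every $(w_1,\dots,w_m)$, then the operators converge in $\mathcal C_2$, and the limit may be taken under the integral.

We quote three results. Let $h\in C_c^\infty(\mathbb R)$, and let $h^{[m]}$ be its $m$-th divided difference. For $1<q<\infty$, [11, Theorem 5.3] and [8, Theorem 2.2] give
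$$\|T^Y_{h^{[m]}}(K_1,\dots,K_m)\|_q\le c_{q,m}\|h^{(m)}\|_\infty\prod_l\|K_l\|_q, \tag{2.4}$$
so these maps extend to $\mathcal C_q$. If $V=Y-X\in\mathcal S_p$, the Birman–Solomyak formula and its higher-order form [8, Lemma 3.10] give
$$h(Y)=h(X)+\sum_{m=1}^{k-1}T^X_{h^{[m]}}(V,\dots,V)+T^Y_{h^{[k]}}(V,\dots,V). \tag{2.5}$$
Finally, for every Lipschitz $\phi$ and self-adjoint $Y,Y'$ with $Y-Y'\in\mathcal S_p$, [12] gives
$$\|\phi(Y)-\phi(Y')\|_p\le c_p\operatorname{Lip}(\phi)\|Y-Y'\|_p. \tag{2.6}$$

Call a bounded real Borel function $g$ *$k$-regular* if there are a constant $L$ and polynomials $\pi_y$ of degree less than $k$ such that
$$|g(x)-\pi_y(x)|\le L|x-y|^k\qquad(x\in\mathbb R,\ y\in\sigma).$$
Then the $\pi_y$ are uniformly bounded on $[y,y+1]$, and $|\pi_y-\pi_z|\le2L|y-z|^k$ between $y$ and $z$. By (E), Whitney's extension theorem [13, Chapter VI, Theorem 4] applies. It gives a compactly supported $h\in C^{k-1}$, with $h^{(k-1)}$ Lipschitz, whose Taylor polynomial at each $y\in\sigma$ is $\pi_y$. Hence
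$$g=h+r,\qquad |r|\le M\delta^k,\qquad\delta(x)=\operatorname{dist}(x,\sigma).$$
For $m<k$, put $g^{[m]}=h^{[m]}$ on $\sigma^{m+1}$. On $\mathbb R\times\sigma^k$, put
$$g^{[k]}(x,y_1,\dots,y_k)=h^{[k]}(x,y_1,\dots,y_k)+\frac{r(x)}{(x-y_1)\cdots(x-y_k)}. \tag{2.7}$$
The first term is defined to be zero when all $k+1$ arguments coincide, and the second is zero when $x\in\sigma$. These symbols are bounded. On $\sigma^{m+1}$ they are the divided differences computed from the data $\pi_y$, so they do not depend on $h$.

**Lemma 2.1** *Let $g$ be $k$-regular. The maps $T^X_{g^{[m]}}$, $m<k$, and $T^Y_{g^{[k]}}$ are bounded on each $\mathcal C_q$, $1<q<\infty$, uniformly in $Y$, and (2.5) holds for $g$. If $g=h$, then (2.4) holds for $m\le k$, with constants depending only on $q$ and $m$.*

**Proof.** First let $g=h$, and let $h_n$ be mollifications of $h$. Let $\omega_n$ be $h_n^{[k]}$ with its values on the full diagonal replaced by zero. Then
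$$(T^Y_{h_n^{[k]}}-T^Y_{\omega_n})(K_1,\dots,K_k)=\sum_\mu\frac{h_n^{(k)}(\mu)}{k!}E_Y(\{\mu\})K_1P_\mu K_2P_\mu\cdots K_kP_\mu,$$
where $\mu$ runs over the eigenvalues of $X$. By (P), this map has norm at most $\|h^{(k)}\|_\infty$ on $\mathcal C_q$. It vanishes when $K_1=V$, since $E_Y(\{\mu\})(Y-X)P_\mu=0$. Thus (2.4) and (2.5) hold with $\omega_n$ in place of $h_n^{[k]}$.

We have $\omega_n\to h^{[k]}$, and $h_n^{[m]}\to h^{[m]}$ for $m<k$, boundedly and pointwise. By (D) and (I), both formulas pass to the limit.

For the second term of (2.7), apply the case just proved, with $k=1$, to $\delta$ cut off far from $\sigma$. The map $T=T^Y_{\delta(x)/(x-y)}$ is bounded on $\mathcal C_q$, and $T(V)=\delta(Y)$. Put $Z_0=I$ and $Z_l=T(Z_{l-1}K_l)$. By (2.3), the integral of the second term of (2.7) is $(r/\delta^k)(Y)Z_k$, where $0/0=0$. This proves boundedness.

The map $T$ commutes with left multiplication by functions of $Y$. So if all $K_l=V$, then $Z_l=\delta(Y)^l$ and the integral equals $r(Y)$. Since $r(X)=0$, formula (2.5) follows. $\square$

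The symbol $g^{[k]}$ may be discontinuous on the diagonal. The next lemma determines the effect of this discontinuity.

**Lemma 2.2** *Let $H\in\mathcal S_p$, and let $Y_t$ be self-adjoint with $\|Y_t-X-tH\|=o(t)$ as $t\downarrow0$. Let $y\in\sigma$, and let $\psi$ be a bounded Borel function on $\mathbb R$ that is continuous at each point of $\sigma\setminus\{y\}$.*

*(i) If $P_yu=0$, or if $\psi$ is also continuous at $y$, then $\psi(Y_t)u\to\psi(X)u$.*

*(ii) If the limits $\psi(y\pm)$ exist and $u$ lies in the closure of the range of $A=P_yHP_y$, then*
$$\psi(Y_t)u\to\big[\psi(y+)E_A(0,\infty)+\psi(y-)E_A(-\infty,0)\big]u.$$

**Proof.** (i) The spectral measures of $Y_t$ at $u$ converge weakly to the spectral measure $\nu$ of $X$ at $u$, and $\psi$ is continuous $\nu$-almost everywhere. For every bounded continuous $\psi_0$, it follows that
$$\limsup\|\psi(Y_t)u-\psi(X)u\|\le2\|\psi-\psi_0\|_{L^2(\nu)}.$$
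The right side can be made arbitrarily small.

(ii) Since $A$ is compact, we may assume $Au=bu$ with $b\ne0$. Then $P_y(H-b)u=0$. Hence, given $\eta>0$, there is $v$ with $\|(X-y)v+(H-b)u\|<\eta$, and
$$\|(Y_t-y-tb)(u+tv)\|\le\eta t+o(t).$$
The spectral component of $u$ for $Y_t$ outside the interval $\{x:|x-y-tb|<t|b|/2\}$ therefore has norm at most $2\eta/|b|+o(1)$. As $\eta$ is arbitrary, this component tends to zero. On that interval, $\psi$ tends uniformly to $\psi(y+)$ if $b>0$, and to $\psi(y-)$ if $b<0$. $\square$

**Proposition 2.1** *Let $g$ be $k$-regular. Suppose that the limits*
$$a_k^\pm(\mu)=\lim_{x\to\mu\pm}\frac{g(x)-\pi_\mu(x)}{(x-\mu)^k}$$
*exist at every eigenvalue $\mu$ of $X$. Put $A_\mu=P_\mu H_1P_\mu$, and put $\beta_\mu(x)=a_k^\pm(\mu)x^k$ for $\pm x\ge0$. Then $Y\mapsto g(Y)$ is $k$-th order directionally differentiable at $X$ in $\mathcal S_p$, in the Hadamard sense, with coefficients*
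$$G_n=\sum_{m=1}^n\ \sum_{i_1+\dots+i_m=n}T^X_{g^{[m]}}(H_{i_1},\dots,H_{i_m})+\mathbf 1_{n=k}\sum_\mu\beta_\mu(A_\mu). \tag{2.8}$$

**Proof.** Let $Y_t=Y(t)+o(t^k)$. By Lemma 2.1 and multilinearity, we only need the limit of $T^{Y_t}_{g^{[k]}}(H_1,\dots,H_1)$. Let $Q_\mu$ be the projection onto $\ker A_\mu\cap\operatorname{ran}P_\mu$, and put
$$J_\mu=a_k^+(\mu)E_{A_\mu}(0,\infty)+a_k^-(\mu)E_{A_\mu}(-\infty,0).$$
Then $\|J_\mu\|\le L$. We claim that if $K_1,\dots,K_k\in\mathcal C_p$ and $Q_\mu K_1P_\mu=0$ for all $\mu$, then in $\mathcal C_p$
$$T^{Y_t}_{g^{[k]}}(K_1,\dots,K_k)\to T^X_{g^{[k]}}(K_1,\dots,K_k)+\sum_\mu J_\mu K_1P_\mu K_2P_\mu\cdots K_kP_\mu. \tag{2.9}$$
Taking all $K_l=H_1$ proves the proposition, because $J_\mu A_\mu^k=\beta_\mu(A_\mu)$.

By (P), the map $K\mapsto K-\sum Q_\mu KP_\mu$ is a bounded projection onto the admissible $K_1$, and it preserves the trace class. The right side of (2.9) is a bounded multilinear map on $\mathcal C_p$. By (I), it suffices to prove convergence in $\mathcal C_2$ for trace class arguments.

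We apply (D). Put $y_l=\xi(w_l)$, $u=K_1(\cdot,w_1)$ and $\psi=g^{[k]}(\cdot,y_1,\dots,y_k)$.

Suppose that the $y_l$ are not all equal. The first term of (2.7) is then continuous in $x$, since $h\in C^{k-1}$. The second tends to zero as $x\to z\in\sigma$, since $|r(x)|\le M|x-z|^k$ and at most $k-1$ factors of the denominator vanish at $z$. Lemma 2.2(i) gives $\psi(Y_t)u\to\psi(X)u$.

Suppose that all $y_l$ equal $y$. Then $\psi(x)=(g(x)-\pi_y(x))/(x-y)^k$ for $x\ne y$, and $\psi(y)=0$. Lemma 2.2(i) gives $\psi(Y_t)(u-P_yu)\to\psi(X)u$. This settles the case in which $y$ is not an eigenvalue. If $y=\mu$ is an eigenvalue, then $Q_\mu u=0$ for almost every $w_1\in\xi^{-1}(\mu)$. So $P_\mu u$ lies in the closure of the range of $A_\mu$, and Lemma 2.2(ii) gives $\psi(Y_t)P_\mu u\to J_\mu u$. Inserting these limits into (2.3) gives (2.9). $\square$

We next reduce $Y(t)$ near isolated eigenvalues. The natural parameter at $\mu$ is $s=t/d_\mu$. In this parameter, one pair of power series serves all the eigenvalues.

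**Proposition 2.2** *Let $\mathcal K$ be a set of isolated points of $\sigma$, and let $Y(t)$ be given by (2.1). There are $c\in(0,1]$ and power series $U(z)=\sum_{a\ge0}z^aU_a$ and $B(z)=\sum_{a\ge0}z^aB_a$ with*
$$\sum_a(2c)^a(\|U_a\|+\|B_a\|_p)<\infty,\qquad B_a=B_a^*=\sum_{\mu\in\mathcal K}P_\mu B_aP_\mu,$$
*and with the following property. Let $\mu\in\mathcal K$, $0<s\le c$, $t=d_\mu s$ and $B_\mu(s)=B(s)P_\mu$. Then $U(s)$ maps $\operatorname{ran}P_\mu$ isometrically onto $\operatorname{ran}E_{Y(t)}(I_\mu)$, and*
$$(Y(t)-\mu)U(s)P_\mu=tU(s)B_\mu(s),\qquad\|tB_\mu(s)\|\le d_\mu/8. \tag{2.10}$$

**Proof.** With sums over $\mathcal K$, define
$$P=\sum P_\mu,\quad D=\sum d_\mu P_\mu,\quad\mathcal E(Z)=\sum P_\mu ZP_\mu,\quad\Gamma(Z)=\sum d_\mu S_\mu ZP_\mu.$$

We first show that $\Gamma$ is bounded on $\mathcal C_p$. Take a finite set $\mathcal K'\subset\mathcal K$ and signs $\epsilon_\mu=\pm1$. Let $b(\mu)=\epsilon_\mu d_\mu$ on $\mathcal K'$, and let $b=0$ elsewhere on $\sigma$. This function is $2$-Lipschitz, and it has a compactly supported $2$-Lipschitz extension. The average over the signs of
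$$T^X_{b^{[1]}}(Z)\sum_{\mu\in\mathcal K'}\epsilon_\mu P_\mu$$
is $\sum_{\mathcal K'}d_\mu S_\mu ZP_\mu$. By Lemma 2.1, this partial sum has $p$-norm at most $M\|Z\|_p$. Replacing $Z$ by $Z\sum_{\mathcal K'}P_\mu$ shows that the series $\Gamma(Z)$ is Cauchy. Hence $\Gamma$ is well defined and bounded.

Consider the equation
$$K=z\,\Gamma\big(Z-K\mathcal E(Z)\big),\qquad\text{where }Z=\sum_{m=1}^kz^{m-1}H_m(P+K)D^{m-1}. \tag{2.11}$$
Its right side is a continuous polynomial in $(z,K)\in\mathbb C\times\mathcal C_p$ that vanishes at $z=0$. The analytic implicit function theorem gives an analytic solution $K(z)$ with $K(0)=0$. Define
$$\Theta(z)=I+\mathcal E\big(K(\bar z)^*K(z)\big),\qquad U=(P+K)\Theta^{-1/2},\qquad B=\Theta^{1/2}\mathcal E(Z)\Theta^{-1/2}, \tag{2.12}$$
using the binomial series. Choose $c$ so small that these power series converge absolutely at radius $2c$, that $\sum c^m\|H_m\|\le1/8$, and that $\|K(s)\|\le1/2$ and $\|sB(s)\|\le1/8$ on $[0,c]$.

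Fix $\mu,s,t$ as in the statement. Write $V=V(t)$, $K_\mu=K(s)P_\mu$ and $\Lambda=P_\mu+K_\mu$. Then $ZP_\mu=V\Lambda/t$, and (2.11) gives
$$K_\mu=S_\mu(V\Lambda-K_\mu P_\mu V\Lambda).$$
In particular $P_\mu K_\mu=0$. Multiplying by $\mu-X$ and rearranging, we get
$$(Y(t)-\mu)\Lambda=\Lambda P_\mu V\Lambda=t\Lambda\,\mathcal E(Z)P_\mu.$$
Also $\Lambda^*\Lambda=\Theta(s)P_\mu$. Hence $U(s)$ is isometric on $\operatorname{ran}P_\mu$, and (2.10) holds. It follows that $B_\mu(s)$ is self-adjoint for $0<s\le c$, so every $B_a$ is self-adjoint. It also follows that $\operatorname{ran}\Lambda\subset\operatorname{ran}E_{Y(t)}(I_\mu)$.

Finally, let $u\in\operatorname{ran}E_{Y(t)}(I_\mu)$ be orthogonal to $\operatorname{ran}\Lambda$. Then $P_\mu u=-K_\mu^*u$, so $\|P_\mu u\|\le\|u\|/2$. Since $\|V\|\le d_\mu/8$,
$$\tfrac12d_\mu\|u\|\le\|(X-\mu)u\|\le(\tfrac14+\tfrac18)d_\mu\|u\|.$$
Thus $u=0$, and the two ranges coincide. $\square$

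## 3 Directional derivatives of arbitrary order of the operator-valued function

Let $f:\mathbb R\to\mathbb R$ be a Borel function. The criterion consists of three conditions.

**(A)** At every eigenvalue $\mu$ of $X$ there are one-sided expansions
$$f(\mu+x)=f(\mu)+\sum_{j=1}^ka_j^\pm(\mu)x^j+o(|x|^k)\qquad(\pm x\downarrow0).$$

**(B)** There are $L,\varepsilon>0$ and polynomials $\pi_y^\pm(x)=\sum_{j<k}a_j^\pm(y)(x-y)^j$ such that
$$|f(x)-\pi_y^\pm(x)|\le L|x-y|^k\qquad(y\in\sigma,\ \ 0\le\pm(x-y)\le\varepsilon).$$

**(C)** With $\kappa_j(y)=a_j^+(y)-a_j^-(y)$, the eigenvalues $\mu$ such that $\kappa_j(\mu)\ne0$ for some $1\le j<k/2$ have finite total multiplicity.

The coefficients in (A) and (B) agree where both are defined. Condition (A) says exactly that $f$ is $k$-th order directionally differentiable at each eigenvalue, because a nonzero polynomial in $t$ has constant sign for small $t>0$.

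Condition (B) makes $f$ continuous at each point of $\sigma$, hence bounded near $\sigma$. We may set $f=0$ outside a neighbourhood of $\sigma$ and decrease $\varepsilon$, without changing $F$ near $X$. Then $f$ is bounded. By (E), the coefficients $a_j^\pm(y)$, $j<k$, are bounded uniformly in $y$. After enlarging $L$, the inequality in (B) therefore holds whenever $\pm(x-y)\ge0$.

Until Theorem 3.1, we assume (A)–(C) and this normalization.

**Lemma 3.1** *Let $1\le j<k$.*

*(i) For all $y\in\sigma$, $|\kappa_j(y)|\le Md_y^{k-j}$. In particular, $\kappa_j$ vanishes at non-isolated points of $\sigma$.*

*(ii) If $\mu$ is a non-isolated eigenvalue, then $\kappa_j(y)=o(|y-\mu|^{k-j})$ as $y\to\mu$ in $\sigma$.*

**Proof.** (i) Let $z\in\sigma\setminus\{y\}$ and $\rho=|y-z|$. One of the polynomials $\pi_z^\pm$ approximates $f$ within $L(2\rho)^k$ on all of $[y-\rho,y+\rho]$. Compare it with $\pi_y^-$ on the left half and with $\pi_y^+$ on the right half. By (E), $|\kappa_j(y)|\le M\rho^{k-j}$. Since $\kappa_j$ is also bounded, (i) follows.

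(ii) Put $\rho=|y-\mu|$ and fix $0<\eta<1$. Take the polynomial of degree at most $k$ given by (A) on the side of $\mu$ that contains $y$. Subtract from it the corresponding $a_k^\pm(\mu)(x-y)^k$. The result has degree less than $k$, and it approximates $f$ within $L(\eta\rho)^k+o(\rho^k)$ on $[y-\eta\rho,y+\eta\rho]$. The same comparison gives
$$\limsup_{y\to\mu}\rho^{j-k}|\kappa_j(y)|\le M\eta^{k-j}.$$
Now let $\eta\downarrow0$. $\square$

Let $\mathcal K$ be the set of $\mu\in\sigma$ at which some $\kappa_j$, $1\le j<k$, is nonzero. Its points are isolated in $\sigma$. Fix $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\chi=1$ on $[-\frac18,\frac18]$, and define
$$\phi_\mu(x)=\chi\Big(\frac{x-\mu}{d_\mu}\Big)\sum_{j=1}^{k-1}\kappa_j(\mu)(x-\mu)_+^j,\qquad\phi=\sum_{\mu\in\mathcal K}\phi_\mu,\qquad g=f-\phi.$$
Each $\phi_\mu$ vanishes on $\sigma$ and outside $I_\mu$. By Lemma 3.1(i),
$$\|\phi_\mu\|_\infty\le Md_\mu^k,\qquad\operatorname{Lip}(\phi_\mu)\le Md_\mu^{k-1}. \tag{3.1}$$
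The supports are disjoint, so $\phi$ is Lipschitz.

**Lemma 3.2** *At every non-isolated eigenvalue $\mu$, we have $\phi(x)=o(|x-\mu|^k)$. The function $g$ satisfies the hypotheses of Proposition 2.1, with $\pi_y=\pi_y^-$ and with the numbers $a_k^\pm(\mu)$ of (A).*

**Proof.** If $\nu\in\mathcal K$, $x\in I_\nu$ and $y\in\sigma\setminus\{\nu\}$, then
$$|x-y|\ge\tfrac34|\nu-y|\ge\tfrac34d_\nu. \tag{3.2}$$
For a non-isolated eigenvalue $\mu$, Lemma 3.1(ii) gives $|\phi_\nu(x)|\le M\sum_j|\kappa_j(\nu)||\nu-\mu|^j=o(|\nu-\mu|^k)$. With (3.2), this proves the first assertion.

Fix $y\in\sigma$. By (3.1) and (3.2), $\sum_{\nu\ne y}|\phi_\nu(x)|\le M|x-y|^k$. If $y\in\mathcal K$, then $\phi_y(x)$ differs from $\sum_j\kappa_j(y)(x-y)_+^j$ only when $|x-y|>d_y/8$. There both are at most $M|x-y|^k$ in absolute value, by Lemma 3.1(i). Hence, for every $y\in\sigma$,
$$\Big|\phi(x)-\sum_{j=1}^{k-1}\kappa_j(y)(x-y)_+^j\Big|\le M|x-y|^k.$$
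Together with (B), this shows that $g$ is $k$-regular with $\pi_y=\pi_y^-$.

At an eigenvalue $y$, the left side of the last inequality is $o(|x-y|^k)$. Indeed, it vanishes near $y$ if $y$ is isolated, and otherwise the first assertion applies. So (A) gives the required limits. $\square$

It remains to expand $\phi(Y(t))$. Fix an arc (2.1), and take $c,U,B$ from Proposition 2.2. For $s=t/d_\mu\le c$, formula (2.10) gives
$$\phi_\mu(Y(t))=U(s)\Psi_\mu(s)U(s)^*,\qquad\Psi_\mu(s)=\sum_{j=1}^{k-1}\kappa_j(\mu)(d_\mu s)^jB_\mu(s)_+^j. \tag{3.3}$$
The kinks not covered by (3.3) make up the function $\tau_t=\sum_{cd_\mu<t}\phi_\mu$.

**Lemma 3.3** *As $t\downarrow0$, $\|\tau_t(Y(t))\|_p=o(t^k)$.*

**Proof.** By (3.1), the functions $t^{1-k}\tau_t$ are uniformly Lipschitz, are bounded by $Mt$, and vanish on $\sigma$. Put $\theta_t(x,y)=t^{1-k}\tau_t(x)/(x-y)$, with value zero at $x=y$. By Lemma 2.1,
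$$t^{-k}\tau_t(Y(t))=T^{Y(t)}_{\theta_t}(V(t)/t),$$
and these maps are uniformly bounded on each $\mathcal C_q$. Also $V(t)/t\to H_1$. By (I) and (D), it suffices to show that $\theta_t(Y(t),y)u\to0$ for all $y\in\sigma$ and $u\in\mathcal H$. Note that
$$|\theta_t(x,y)|\le M\psi_t(x),\qquad\psi_t(x)=\min\{1,t/|x-y|\}.$$

Suppose that $y$ is not an eigenvalue. For each $\eta>0$, the function $\psi_\eta$ is continuous, so
$$\limsup\|\theta_t(Y(t),y)u\|\le M\|\psi_\eta(X)u\|.$$
As $\eta\downarrow0$, the right side tends to $M\|P_yu\|=0$.

Suppose that $y$ is an eigenvalue, and fix $R>0$. For $|x-y|\ge Rt$, we have $|\theta_t(x,y)|\le M/R$. On $|x-y|<Rt$, the function $\theta_t(\cdot,y)$ vanishes for small $t$ if $y$ is isolated. If $y$ is not isolated, it tends to zero uniformly there, by Lemma 3.2 and $|\tau_t|\le|\phi|$. As $R$ is arbitrary, $\sup_x|\theta_t(x,y)|\to0$. $\square$

The next lemma is the only step in the proof of sufficiency that uses (C).

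**Lemma 3.4** *There are operators $\Psi_{\mu,m}=P_\mu\Psi_{\mu,m}P_\mu\in\mathcal S_p$ and numbers $(\gamma_\mu)\in\ell^p(\mathcal K)$ such that $\Psi_\mu(s)=\sum_{m=1}^ks^m\Psi_{\mu,m}+o(s^k)$ in $\mathcal S_p$, and*
$$\Big\|\Psi_\mu(s)-\sum_{1\le m<n}s^m\Psi_{\mu,m}\Big\|_p\le\gamma_\mu d_\mu^ks^n\qquad(0\le n\le k,\ 0<s\le c). \tag{3.4}$$
*In particular, $\|\Psi_{\mu,m}\|_p\le\gamma_\mu d_\mu^k$.*

**Proof.** First let $\mu$ be one of the finitely many eigenvalues described in (C). Then $B_\mu(s)$ is an analytic family of Hermitian matrices. By Rellich's theorem [6, Chapter II, Theorem 6.1], its eigenvalues and eigenprojections can be chosen analytic near $0$. Each eigenvalue is identically zero or has constant sign for small $s>0$. So $\Psi_\mu$ agrees with an analytic function for small $s\ge0$. It is also bounded on $[0,c]$, and (3.4) holds with some $\gamma_\mu$.

For the other $\mu$, only indices $j\ge k/2$ occur in (3.3). Put $b_\mu=\sum_a(2c)^a\|B_aP_\mu\|_p$. By (P) and Minkowski's inequality, $(b_\mu)\in\ell^p$. If $b_\mu=0$, then $\Psi_\mu=0$. Otherwise, put $\widetilde B=B_\mu/b_\mu$.

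The function $x_+^j$, smoothly cut off outside $[-2,2]$, has a Lipschitz derivative of order $j-1$. It satisfies the hypotheses of Proposition 2.1, with order $j$, at every base operator. Taking $\widetilde B(0)$ as the base operator, we see that $\widetilde B(s)_+^j$ has an expansion of order $j$.

For a uniform bound, use (2.5) with order $j$ and increment $\widetilde B(s)-\widetilde B(0)$. By the last assertion of Lemma 2.1, the final term has $p$-norm at most $Ms^j$. The other terms are analytic in $s$ and bounded by $M$ for $|s|<2c$. Here $M$ is independent of $\mu$. By Cauchy's estimates, the remainder of $\widetilde B(s)_+^j$ after the terms of degree less than $n$ is at most $Ms^n$, for $0\le n\le j$ and $0<s\le c$.

The $j$-th term of $\Psi_\mu(s)$ is $\widetilde B(s)_+^j$ multiplied by $\kappa_j(\mu)d_\mu^jb_\mu^js^j$. It therefore has an expansion of order $2j\ge k$. By Lemma 3.1(i), $|\kappa_j(\mu)|d_\mu^jb_\mu^j\le Md_\mu^kb_\mu$. This gives (3.4) with $\gamma_\mu=Mb_\mu$. $\square$

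For $1\le n\le k$, define
$$\Phi_n=\sum_{\substack{a+b+m=n\\a,b\ge0,\ m\ge1}}U_a\Big(\sum_{\mu\in\mathcal K}d_\mu^{-n}\Psi_{\mu,m}\Big)U_b^*. \tag{3.5}$$
The inner series converges in $\mathcal S_p$, by Lemma 3.4 and (P). We can now state the main result.

**Theorem 3.1** *Let $k\ge1$ and $1<p<\infty$. Let $X$ be a bounded self-adjoint operator on a separable Hilbert space $\mathcal H$, and let $f:\mathbb R\to\mathbb R$ be Borel. Assume that $f$ is continuous or that $\dim\mathcal H<\infty$. Then $F$ is $k$-th order directionally differentiable at $X$ in $\mathcal S_p$ if and only if (A), (B) and (C) hold.*

*In that case the differentiability holds in the Hadamard sense, and*
$$F_n=G_n+\Phi_n\qquad(1\le n\le k), \tag{3.6}$$
*where $G_n$ is given by (2.8) with $\pi_y=\pi_y^-$, and $\Phi_n$ is given by (3.5). Sufficiency and (3.6) hold for every Borel $f$. If $\dim\mathcal H<\infty$, then (A) implies (B) and (C).*

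**Proof.** The last assertion holds because a matrix has finitely many eigenvalues, counted with multiplicity.

"$\Leftarrow$" Proposition 2.1 and Lemma 3.2 give the expansion of $g$. Since $\phi(X)=0$, it remains to prove that
$$\phi(Y(t))=\sum_{n=1}^kt^n\Phi_n+o(t^k) \tag{3.7}$$
along the arc (2.1). The Hadamard property for $\phi$ then follows from (2.6).

For $l\ge0$ and $\mu\in\mathcal K$, write $s=t/d_\mu$ and put
$$R_{\mu,l}(t)=s^l\Big[\mathbf 1_{s\le c}\Psi_\mu(s)-\sum_{1\le m\le k-l}s^m\Psi_{\mu,m}\Big].$$
Expanding $U(s)$ in (3.3) gives
$$\phi(Y(t))-\sum_{n=1}^kt^n\Phi_n=\tau_t(Y(t))+\sum_{a,b\ge0}U_a\Big(\sum_\mu R_{\mu,a+b}(t)\Big)U_b^*. \tag{3.8}$$
The rearrangement is valid because, for fixed $t>0$, only finitely many $\mu$ satisfy $s\le c$.

By Lemma 3.4, $\|R_{\mu,l}(t)\|_p=o(t^k)$ for fixed $\mu$ and $l$. Since $d_\mu s=t$, the same lemma gives
$$\|R_{\mu,l}(t)\|_p\le\gamma_\mu t^k\cdot\begin{cases}2,&l\le k,\ s\le c,\\ kc^{-k},&l\le k,\ s>c,\\ c^{l-k},&l>k.\end{cases}$$
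Thus $\|R_{\mu,l}(t)\|_p\le Mc^l\gamma_\mu t^k$, with $M$ independent of $l$. The operators $R_{\mu,l}$ lie in mutually orthogonal blocks. By (P) and dominated convergence in $\ell^p$, the quantity $t^{-k}\|\sum_\mu R_{\mu,l}(t)\|_p$ tends to zero and is at most $Mc^l$.

Since $\sum c^a\|U_a\|<\infty$, dominated convergence in $(a,b)$ shows that the double series in (3.8) is $o(t^k)$. Lemma 3.3 now gives (3.7). The coefficients $F_n$ are self-adjoint, and real when $\mathcal H$ is real, because they are limits of difference quotients with these properties.

"$\Rightarrow$" *Condition (A).* As in [17] and [8, Proposition 3.9], we test with a unit eigenvector $e$ for $\mu$. We have
$$\langle F(X\pm tee^*)e,e\rangle=f(\mu\pm t),$$
and (A) follows. This finishes the finite-dimensional case, so assume from now on that $f$ is continuous.

*Condition (B).* For $N\in\mathbb N$, let $\mathcal P_N$ be the set of functions $\varphi$ for which some polynomial $\pi$ of degree less than $k$ satisfies
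$$|\varphi(t)-\pi(t)|\le Nt^k\qquad(0\le t\le1/N).$$
This set is closed under pointwise limits. Indeed, the polynomials belonging to a convergent sequence are bounded at $k$ fixed points, so they have a convergent subsequence.

Let $\mathcal A_N$ be the set of $H\in\mathcal S_p$ such that $t\mapsto\langle F(X+tH)u,u\rangle$ belongs to $\mathcal P_N$ for all unit vectors $u$. These sets are closed, because $f$ is continuous. They cover $\mathcal S_p$, by (2.2). By Baire's theorem, some $\mathcal A_N$ contains a closed ball, with centre $H_0$ and radius $\eta>0$.

Fix an orthonormal basis $(e_i)$ of the closed span of the eigenvectors, consisting of eigenvectors. The compressions of $H_0$ by $I-\sum_{i>n}e_ie_i^*$ converge to $H_0$ in $\mathcal S_p$. After decreasing $\eta$, we may therefore assume that $H_0e_i=0$ for all but finitely many $i$.

For every $y\in\sigma$, apart from finitely many eigenvalues, there are now unit vectors $u_n$ with
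$$(X-y)u_n\to0,\qquad H_0u_n\to0.$$
If $y$ is an eigenvalue, take a suitable $e_i$ for all $n$. If it is not, any sequence of approximate eigenvectors tends weakly to zero, and $H_0$ is compact.

The directions $H_0\pm\eta u_nu_n^*$ lie in $\mathcal A_N$. For fixed $t$, the uniformly bounded operators $Y_n=X+tH_0\pm t\eta u_nu_n^*$ satisfy $(Y_n-(y\pm t\eta))u_n\to0$. Approximating $f$ by polynomials, we get
$$\langle F(Y_n)u_n,u_n\rangle\to f(y\pm t\eta).$$
Hence $t\mapsto f(y\pm t\eta)$ belongs to $\mathcal P_N$. This is (B) for these $y$, with $\varepsilon=\eta/N$ and $L=N\eta^{-k}$. Condition (A) covers the finitely many remaining eigenvalues.

*Condition (C).* Suppose that (C) fails. Then $k\ge3$, and there is an orthonormal sequence $(v_n)$ with $Xv_n=\mu_nv_n$, such that the least $j_n$ with $\kappa_{j_n}(\mu_n)\ne0$ satisfies $2j_n<k$. Put
$$\rho_n(x)=f(\mu_n+x)-\pi^-_{\mu_n}(\mu_n+x).$$
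Then $\rho_n(x)=O(|x|^k)$ as $x\uparrow0$, and $\rho_n(x)\sim\kappa_{j_n}(\mu_n)x^{j_n}$ as $x\downarrow0$. Since $2j_n<k$, we can choose $t_n\in(0,1/n)$ with
$$|\rho_n(2^{-n}t_n^2)|>nt_n^k. \tag{3.9}$$
Define
$$x_n(t)=2^{-n}t(2t-t_n),\qquad Y(t)=X+\sum_nx_n(t)v_nv_n^*.$$
This is an arc of the form (2.1). By (2.2), the functions $f(\mu_n+x_n(t))=\langle F(Y(t))v_n,v_n\rangle$ all lie in one $\mathcal P_N$. By (B), the polynomials $\pi^-_{\mu_n}(\mu_n+x_n(t))$ have uniformly bounded coefficients and degree less than $2k$. So the functions $\rho_n(x_n(t))$ all lie in one $\mathcal P_{N'}$.

Each of these functions is $O(t^k)$ as $t\downarrow0$, because $x_n(t)\le0$ for $t\le t_n/2$. Its approximating polynomial is therefore zero. Thus $|\rho_n(x_n(t))|\le N't^k$ on $[0,1/N']$. Taking $t=t_n$ with $n>N'$ contradicts (3.9). $\square$

At second order, (C) is void and (3.6) has a closed form. Write $\Pi(A)=A_+$, and let $Q$ be the projection onto $\ker A$. Proposition 2.1 with $k=1$ gives, for bounded self-adjoint $A$ and $V\in\mathcal S_p$,
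$$\Pi'(A;V)=\iint\frac{x_++y_+}{|x|+|y|}\,dE_A(x)\,V\,dE_A(y)+(QVQ)_+, \tag{3.10}$$
where $0/0=0$.

**Corollary 3.1** *Let $f$ be Borel, and suppose that (A) and (B) hold with $k=2$. For $H,W\in\mathcal S_p$, put $A_\mu=P_\mu HP_\mu$, and for $\mu\in\mathcal K$ put $V_\mu=P_\mu(W+2HS_\mu H)P_\mu$. Then*
$$F'(X;H)=T^X_{g^{[1]}}(H)+\sum_{\mu\in\mathcal K}\kappa_1(\mu)(A_\mu)_+,$$
$$\begin{aligned}F''(X;H,W)={}&T^X_{g^{[1]}}(W)+2T^X_{g^{[2]}}(H,H)+2\sum_\mu\beta_\mu(A_\mu)\\&+\sum_{\mu\in\mathcal K}\kappa_1(\mu)\big[2S_\mu H(A_\mu)_++2(A_\mu)_+HS_\mu+\Pi'(A_\mu;V_\mu)\big].\end{aligned}$$
*Here $g^{[1]}$ and $g^{[2]}$ are the divided differences of $f$ on $\sigma$, computed with left derivatives at repeated points and with $g^{[2]}(y,y,y)=0$.*

**Proof.** Take $H_1=H$ and $H_2=W/2$. From (2.11) and (2.12),
$$U_0P_\mu=P_\mu,\qquad U_1P_\mu=d_\mu S_\mu HP_\mu,\qquad B_\mu(s)=A_\mu+\tfrac12d_\mu sV_\mu+O(s^2).$$
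Hence $\Psi_{\mu,1}=\kappa_1(\mu)d_\mu(A_\mu)_+$ and $\Psi_{\mu,2}=\frac12\kappa_1(\mu)d_\mu^2\Pi'(A_\mu;V_\mu)$. Substitute these into (3.5) and (3.6). $\square$

## 4 Applications

We first apply Theorem 3.1 to the powers of the positive part. They satisfy (A) in every order, so they show the separate effects of (B) and (C).

**Corollary 4.1** *Let $j\ge1$ be an integer, let $1<p<\infty$, and let $X$ be bounded and self-adjoint. The map $Y\mapsto Y_+^j$ is $k$-th order directionally differentiable at $X$ in $\mathcal S_p$*

- *always, when $k\le j$;*
- *if and only if $X$ has closed range, when $j<k\le2j$;*
- *if and only if $X$ is Fredholm, when $k>2j$.*

**Proof.** For $k\le j$, the function $x_+^j$ has a locally Lipschitz derivative of order $k-1$, so (B) and (C) hold.

For $k>j$, the only jump is $\kappa_j(0)=1$. By Lemma 3.1(i), whose proof uses only (B), condition (B) fails if $0$ is an accumulation point of $\sigma$. Otherwise it holds. So (B) is equivalent to $X$ having closed range. Condition (C) is void for $k\le2j$. For $k>2j$, it says that $\dim\ker X<\infty$. $\square$

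In the Hilbert space $\mathcal S_2$, the metric projection onto the cone of positive semidefinite operators is $\Pi(X)=X_+$. A compact operator has closed range exactly when it has finite rank, and in infinite dimension it is never Fredholm. The case $j=1$ therefore gives the following.

**Corollary 4.2** *Let $\dim\mathcal H=\infty$. The metric projection onto the positive semidefinite cone of $\mathcal S_2$ is directionally differentiable at every point, with derivative (3.10). It is second-order directionally differentiable exactly at the operators of finite rank. It is third-order directionally differentiable at no point.*

The theorem also identifies the functions that work at every base operator.

**Corollary 4.3** *Let $\dim\mathcal H=\infty$, let $1<p<\infty$, and let $f$ be continuous. Then $F$ is $k$-th order directionally differentiable in $\mathcal S_p$ at every bounded self-adjoint operator if and only if $f\in C^{k-1}$, the derivative $f^{(k-1)}$ is locally Lipschitz, and $f$ is $k$-th order directionally differentiable at every real number.*

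**Proof.** These conditions give (A) and (B), with no jumps of order less than $k$. So they are sufficient.

Conversely, every real number is an eigenvalue of some $X$, so (A) gives the last condition. Now take $X$ whose spectrum is a given nondegenerate compact interval. Then $\mathcal K$ is empty, so $f$ agrees on that interval with the Whitney extension $h$ of Section 2. This gives the first two conditions. $\square$

**Remark 4.1** The restriction $1<p<\infty$ cannot be removed. Let $p\in\{1,\infty\}$. The absolute value has no dimension-free Lipschitz bound in these norms [4]. So there are Hermitian matrices $X_n,V_n$ with
$$\big\||X_n+V_n|-|X_n|\big\|_p>4^n\|V_n\|_p.$$
By scaling, we may assume that $\|X_n\|\le1$ and that $t_n=2^n\|V_n\|_p\le1/n$. Put $X=\bigoplus X_n$ and $H=\bigoplus V_n/t_n$. Then $H$ is compact with $\|H\|_p\le1$, and the difference quotient at $t_n$ has $p$-norm greater than $2^n$. Yet $f(x)=|x|$ satisfies (A)–(C) with $k=1$.
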